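\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Q}{{\mathbb Q}}

\begin{document}
\title[Spectral subspaces of circular free Meixner operators]
{Spectral subspaces of circular free Meixner operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Circular free Meixner operators are limits, under a partial trace, of non-Hermitian Gaussian matrices with an evanescent block. For such an operator with positive variance parameters, we show that the orthogonal projection onto the spectral subspace of any closed set $K\subseteq\C$ has vacuum expectation
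$$
\frac{\sinh(\theta\rho(K))}{\sinh(\theta\rho(K))+\sinh(\theta\rho(\C\setminus K))}.
$$
Here $\theta$ is the logarithm of the ratio of the variances, and the probability measure $\rho$ is the circular law divided by an explicit quadratic polynomial, plus at most one atom. The same formula gives the limit for the complex Gaussian model with positive block variances, for sets with $\rho$-null boundary. When the variances are of product form, we also find, for all block sizes, the exact law of the angles between a spectral subspace and the first block, given the eigenvalues.
\end{abstract}
\maketitle

\section{Introduction}

Circular free Meixner distributions were introduced by Lenczewski [15] in his work on matricial circular systems. They arise from non-Hermitian Gaussian matrices $M(n)$ divided into $2\times2$ blocks, where the first diagonal block is {\it evanescent}, that is, of size $k=o(n)$. Under the partial trace $\tau_1(n)$ over that block, the *-moments of $M(n)$ converge to those of an operator $\xi$ in a vector state $\Psi_1$. This extends Voiculescu's random matrix model for the circular operator [19].

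The Hermitian version of this construction gives the free Meixner laws [14]. Such a law is a measure on the line, whose density is the semicircle density divided by a quadratic polynomial. The mass which it gives to an interval is the limit of the partial trace of the corresponding spectral projection. A circular free Meixner distribution, on the other hand, is only a collection of *-moments. We therefore ask the following question.

\begin{quote}
{\it Given a region of the plane, how much of the evanescent block lies in the span of the eigenvectors of $M(n)$ whose eigenvalues belong to that region? What is the corresponding quantity for $\xi$?}
\end{quote}

Under a trace, questions of this type are answered by the Brown measure. Dykema and Haagerup [5] showed that the projection onto the spectral subspace of the circular operator for a Borel set $B$ has trace $\sigma(B)$, where $\sigma$ is the uniform law on the unit disc. Haagerup and Schultz [9] constructed analogous projections for every operator in a ${\rm II}_1$ factor. However, $\Psi_1$ is not a trace in general. Since spectral subspaces of disjoint sets are not orthogonal, there is no reason for the answer to be additive, and in general it is not.

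After an affine change, an operator $\xi$ with positive variance parameters depends only on their ratio $t>0$ and on a mean $\alpha\in\C$. Put $\theta=\log t$ and
\begin{equation}\label{Theta}
\Theta(x)=\frac{\sinh(\theta x)}{\sinh(\theta x)+\sinh(\theta(1-x))},\qquad 0\leq x\leq 1,
\end{equation}
with $\Theta(x)=x$ if $t=1$. Let $\rho$ be the probability measure
$$
\rho(dz)=\frac{t^2-1}{2\log t}\cdot\frac{\sigma(dz)}{|z-\alpha|^2+t^2(1-|z|^2)}+w\,\delta_\alpha(dz),
$$
where the constant factor is $1$ if $t=1$, and the atom is present exactly when $|\alpha|>1$. Writing $P(T,B)$ for the orthogonal projection onto the spectral subspace of $T$ associated with $B$, we obtain the following results.
\begin{enumerate}
\item
For every closed set $K\subseteq\C$,
$$
\Psi_1(P(\xi,K))=\Theta(\rho(K))
$$
(Theorem 5.1). This set function is additive if and only if $t=1$. For instance, if $\alpha=0$, each quadrant receives the mass $\sqrt t/(1+\sqrt t)^2$.
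\item
If $M(n)$ has complex Gaussian entries with positive block variances, $k=o(n)$ and $\rho(\partial B)=0$, then
$$
\lim_{n\to\infty}\tau_1(n)(P(M(n),B))=\Theta(\rho(B)).
$$
Moreover, the compression of $P(M(n),B)$ to the evanescent block is asymptotically scalar in the normalized Hilbert--Schmidt norm (Theorem 4.1). The critical case $|\alpha|=1$ is included.
\item
If the block variances are of product form, $\Theta$ appears already for finite $n$ and every $1\leq k<n$. Given the eigenvalues, $\Theta^{-1}$ turns the overlaps of the first block with the non-orthogonal spectral subspaces into the overlaps of one random $k$-dimensional subspace with the {\it coordinate} subspaces (Theorem 3.1).
\end{enumerate}

The closest random matrix results known to us concern eigenvalues and single eigenvectors. Tao [17] located the outliers of additive perturbations of bounded rank. Fyodorov [6] found the joint density of an eigenvalue and its eigenvector for an additive rank one deformation of the Ginibre matrix, which corresponds to $t=k=1$. Bousseyroux and Potters [3,4] computed the overlaps of outlier eigenvectors for additive and multiplicative deformations of finite rank. For Hermitian matrices, the overlaps of single eigenvectors add up to the spectral measure in the direction of the spike, studied by Noiry [16]. Here we deal with the span of a macroscopic number of non-orthogonal eigenvectors, and the sum of their overlaps has in general a different limit (Corollary 4.1).

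In Section 2, we fix the notation and introduce the measure $\rho$. In Section 3, we derive the exact law for finite $n$. Its asymptotics is found in Section 4. In Section 5, we pass from matrices to the operator $\xi$.

\section{Planar free Meixner laws}

The circular free Meixner operator of [15, Definition 8.2] depends on parameters $(\beta_1,\beta_2,\alpha_1,\alpha_2)$. We always assume that $\beta_1,\beta_2>0$. Passing to $(\xi-\alpha_2)/\sqrt{\beta_2}$, we reduce them to $(t,1,\alpha,0)$, where
$$
t=\beta_1/\beta_2\qquad{\rm and}\qquad\alpha=(\alpha_1-\alpha_2)/\sqrt{\beta_2}.
$$
In this normalization, our objects can be described as follows.
\begin{enumerate}
\item
Let $\ell_1,\ell_2$ be the creation operators on the full Fock space over $\C^2$, let $P_\Omega$ be the projection onto the vacuum $\Omega$, and let $\Psi_1$ be the vacuum state. The operator $c=\ell_1+\ell_2^*$ is circular. The {\it circular free Meixner operator} is
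$$
\xi=\Sigma_\Omega^{1/2}c\,\Sigma_\Omega^{1/2}+\alpha P_\Omega,\qquad\Sigma_\Omega=1+(t-1)P_\Omega .
$$
This is the operator of [15] on the reducing subspace generated by the vacuum $\Omega_1$, where the two sums of matricially free creation operators $\wp_{2,1}+\wp_{2,2}$ become $\ell_1\Sigma_\Omega^{1/2}$ and $\ell_2\Sigma_\Omega^{1/2}$.
\item
For $1\leq k<n$, divide $[n]=\{1,\ldots,n\}$ into $N_1=[k]$ and $N_2=[n]\setminus[k]$. Let $F$ be the coordinate projection onto $\C^k\subset\C^n$. The {\it partial trace} is $\tau_1(n)(A)=k^{-1}\E\,\Tr(FAF)$, and the random matrix model is
$$
M=M(n)=Y+\alpha F.
$$
The entries of $Y$ are independent, centered, rotation invariant complex Gaussian variables with $\E|Y_{ij}|^2=v_{p,p'}/n$ for $i\in N_p$ and $j\in N_{p'}$, where
$$
v_{1,2}=v_{2,1}=t,\qquad v_{2,2}=1,\qquad v_{1,1}>0 .
$$
\item
The variances are of {\it product form} if $v_{1,1}=t^2$. In that case $Y=\Sigma^{1/2}G\Sigma^{1/2}$, where $\Sigma=1+(t-1)F$ and $G$ is the Ginibre matrix, all of whose entries have variance $1/n$.
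\item
For a Borel set $B\subseteq\C$, we denote by $P(M,B)$ the orthogonal projection onto the span of the eigenvectors of $M$ with eigenvalues in $B$. The eigenvalues are almost surely distinct.
\item
We write $\|\cdot\|_2$ for the unnormalized Hilbert--Schmidt norm, ${\mathbb D}$ for the closed unit disc and $\sigma$ for the uniform probability measure on ${\mathbb D}$. Finally, we put $\theta=\log t$ and
$$
b=t^2-1,\qquad\kappa=\frac{2\theta}{b},\qquad h(y)=\frac{\log(1+by)}{2\theta},
$$
with $\kappa=1$ and $h(y)=y$ if $t=1$. Both $h$ and the function $\Theta$ of \eqref{Theta} are increasing diffeomorphisms of $[0,1]$.
\end{enumerate}

\begin{Definition}
{\rm The {\it planar free Meixner law} with parameters $(t,\alpha)$ is the measure
$$
\rho(dz)=\frac{\sigma(dz)}{\kappa q(z)}+w\,\delta_\alpha(dz),\qquad q(z)=|z-\alpha|^2+t^2(1-|z|^2),
$$
where $w=0$ if $|\alpha|\leq1$ and $w=1-h(|\alpha|^{-2})$ if $|\alpha|>1$.}
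\end{Definition}

The polynomial $q$ is positive on ${\mathbb D}$, except that it vanishes at $z=\alpha$ when $|\alpha|=1$. If $|\alpha|>1$, then $q(\alpha)<0$.

\begin{Proposition}
The measure $\rho$ is a probability measure.
\end{Proposition}
{\it Proof.}
Let $a=|\alpha|^2$. On the circle $|z|^2=s<1$ we have $q(z)=A-2{\rm Re}(\overline{\alpha}z)$, where $A=a+t^2-bs>2\sqrt{as}$. The mean of $1/q$ over this circle is $1/S$, where $S=\sqrt{A^2-4as}$. The function $u(s)=2s/(A+S)$ satisfies
$$
au^2-Au+s=0\qquad{\rm and}\qquad A-2au=S .
$$
Differentiating the first equation, we get $Su'=1+bu$. Since $u(0)=0$, this also shows that $1+bu$ stays positive. As $u(1)=1/\max(1,a)$, we obtain
$$
\int\frac{d\sigma}{q}=\int_0^1\frac{ds}{S}=\int_0^{u(1)}\frac{du}{1+bu}=\kappa\,h(u(1))=\kappa(1-w).
$$
\hfill$\blacksquare$\\

\begin{Definition}
{\rm The {\it overlaps} of a subspace ${\mathcal V}\subseteq\C^n$ are the eigenvalues of the compression of $F$ to ${\mathcal V}$.}
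\end{Definition}

If $P$ is the projection onto ${\mathcal V}$, the non-zero overlaps are the non-zero eigenvalues of $FPF$. They are squared cosines of principal angles between ${\mathcal V}$ and $\C^k$.

\begin{Lemma}
If the overlaps of ${\mathcal V}$ are $y_1,\ldots,y_m$, then those of $\Sigma^{1/2}{\mathcal V}$ are
$$
\frac{ty_i}{1-y_i+ty_i}=\Theta(h(y_i)),\qquad i\in[m].
$$
\end{Lemma}
{\it Proof.}
If the Rayleigh quotient of $F$ at a vector $\psi$ is $y$, then at $\Sigma^{1/2}\psi$ it is $ty/(1-y+ty)$. This is increasing in $y$, so the min-max principle gives the first expression. If $t\neq1$ and $x=h(y)<1$, then
$$
\frac{ty}{1-y}=\frac{t(t^{2x}-1)}{t^2-t^{2x}}=\frac{\sinh(\theta x)}{\sinh(\theta(1-x))},
$$
which gives the second one. The remaining cases are trivial.
\hfill$\blacksquare$\\

\section{Exact law of the overlaps}

In this section, the variances are of product form and $1\leq k<n$ are arbitrary. We label the eigenvalues $\lambda=(\lambda_1,\ldots,\lambda_n)$ of $M$ by any measurable rule which depends only on the spectrum, and we denote by $\psi_1,\ldots,\psi_n$ the corresponding unit eigenvectors. For a matrix $A$, we write $A_I$ for its principal submatrix indexed by $I\subseteq[n]$, and $A_>$, $A_<$ for its strictly upper and strictly lower triangular parts.

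\begin{Definition}
{\rm For $z\in\C$ and $x\in[0,1]$, let
$$
V_z(x)=\kappa q(z)x+|\alpha+bz|^2g(x),\qquad g(x)=\frac{t^{-2x}-1+2\theta x}{b^2},
$$
with $g(x)=x^2/2$ if $t=1$. For an isometry $W:\C^k\to\C^n$, put
$$
\Pi=WW^*\qquad{\rm and}\qquad{\mathcal E}_\lambda(W)=\sum_{j=1}^nV_{\lambda_j}(\Pi_{jj}).
$$
We denote by $\Q_\lambda$ the probability measure on isometries whose density with respect to the unitarily invariant one is proportional to $\exp(-n{\mathcal E}_\lambda(W))$.}
\end{Definition}

We need two classical facts.
\begin{enumerate}
\item
Let $F'$ be Hermitian with simple spectrum and let $U$ be a Haar unitary matrix. Then the eigenvalues of the corners $(U^*F'U)_{[m]}$, $1\leq m<n$, are uniformly distributed on the Gelfand--Tsetlin polytope of $F'$, which consists of the interlacing arrays whose top row is the spectrum of $F'$ [2,7].
\item
In the Schur coordinates $X=UTU^*$, where $U$ is unitary and $T$ is upper triangular with diagonal $\lambda$, the Lebesgue measure is proportional to $\prod_{i<j}|\lambda_i-\lambda_j|^2\,d\lambda\,dT_>\,dU$ [11, Chapter 6]. Here $\lambda$ runs over the properly labelled tuples, and the undetermined phases of the columns of $U$ are taken independent and uniform.
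\end{enumerate}
The logarithmic substitution in the next lemma is the one which underlies the Gelfand--Naimark formula for spherical functions [7].

\begin{Lemma}
Let $H$ be a random projection of rank $k$ whose density with respect to the uniform law is proportional to $\prod_{m=1}^n\det(1+bH_{[m]})^{-1}$. Then the spectra of $h(H_{[1]}),\ldots,h(H_{[n]})$ have the same joint law as the spectra of the corners of a uniform projection of rank $k$.
\end{Lemma}
{\it Proof.}
First let $H$ range over the unitary orbit of a matrix $F'$ with simple spectrum in $[0,1]$, with the same density. Applied to each coordinate, $h$ maps the polytope of $F'$ onto that of $h(F')$. Since $h'(y)$ is proportional to $(1+by)^{-1}$, the Jacobian of this map is proportional to the given density. The image measure is therefore uniform, and so it is the law of the spectra of the corners of $U^*h(F')U$. Both laws are weakly continuous in $F'$. Now let $F'\to F$ and note that $h(F)=F$.
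\hfill$\blacksquare$\\

We apply the Schur decomposition to the following matrix, which is similar to $M$:
$$
X=\Sigma^{-1/2}M\Sigma^{1/2}=G\Sigma+\alpha F=UTU^* .
$$
Put $H=U^*FU$ and write $U^*\Sigma^2U=1+bH=R^*R$, where $R$ is upper triangular with positive diagonal entries $r_1,\ldots,r_n$. Finally, let
\begin{equation}\label{LN}
L=HR^{-1},\quad N=(TR^{-1}-\alpha L)_>,\quad x_j=\Tr\,h(H_{[j]})-\Tr\,h(H_{[j-1]}).
\end{equation}
Since $\det(1+bH_{[m]})=r_1^2\cdots r_m^2$, we have
\begin{equation}\label{ids}
bL=R^*-R^{-1},\qquad r_j=t^{x_j},\qquad x_1+\ldots+x_n=k .
\end{equation}

\begin{Lemma}
The entries $N_{ij}$, $i<j$, are independent centered complex Gaussian variables of variance $1/n$, independent of $(\lambda,U)$. Given $\lambda$, the density of $H$ with respect to the uniform law is proportional to
$$
\prod_{m=1}^n\det(1+bH_{[m]})^{-1}\,\exp\Big(-n\sum_{j=1}^nV_{\lambda_j}(x_j)\Big).
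$$
\end{Lemma}
{\it Proof.}
The density of $X$ is proportional to $\exp(-n\|(X-\alpha F)\Sigma^{-1}\|_2^2)$. As $TR^{-1}$ is upper triangular,
$$
\|(X-\alpha F)\Sigma^{-1}\|_2^2=\|TR^{-1}-\alpha L\|_2^2=\|N\|_2^2+\Phi,
$$
where
$$
\Phi=\sum_j|\lambda_jr_j^{-1}-\alpha L_{jj}|^2+|\alpha|^2\|L_<\|_2^2
$$
depends only on $(\lambda,H)$. For fixed $(\lambda,U)$, the map $T_>\mapsto N$ is affine, with linear part $T_>\mapsto T_>R^{-1}$. The $j$-th column has $j-1$ complex entries, and hence
$$
dT_>=\prod_jr_j^{2(j-1)}\,dN=t^{2kn}\prod_{m=1}^n\det(1+bH_{[m]})^{-1}\,dN .
$$
It remains to show that $\Phi\equiv\sum_jV_{\lambda_j}(x_j)$, where $\equiv$ means equality up to a function of $\lambda$.

Suppose that $t\neq1$ and put $\gamma=\alpha/b$. By \eqref{ids}, we have $bL_{jj}=r_j-r_j^{-1}$ and $b^2\|L_<\|_2^2=\Tr\,\Sigma^2-\sum_jr_j^2$. Thus
$$
\Phi\equiv\sum_j\Big(|(\lambda_j+\gamma)r_j^{-1}-\gamma r_j|^2-|\gamma|^2r_j^2\Big)
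\equiv\sum_j|\lambda_j+\gamma|^2t^{-2x_j}.
$$
On the other hand, $\kappa q(z)+2\theta|z+\gamma|^2$ is a constant $C$, so that
$$
V_z(x)=|z+\gamma|^2(t^{-2x}-1)+Cx .
$$
Since $\sum_jx_j=k$, the claim follows.

If $t=1$, then $R=1$, $L=H$, $x_j=H_{jj}$ and $2\|L_<\|_2^2=k-\sum_jx_j^2$. Therefore
$$
\Phi\equiv\sum_j\Big(-2{\rm Re}(\overline\alpha\lambda_j)x_j+\tfrac12|\alpha|^2x_j^2\Big),
$$
and the claim follows from $q(z)=1+|\alpha|^2-2{\rm Re}(\overline\alpha z)$.
\hfill$\blacksquare$\\

\begin{Theorem}
Let $v_{1,1}=t^2$ and $1\leq k<n$. Given $\lambda$, for every $I\subseteq[n]$ the overlaps of ${\rm span}\{\psi_j:j\in I\}$ are distributed as the eigenvalues of $\Theta(\Pi_I)$ under $\Q_\lambda$. In particular, for every Borel set $B$, the eigenvalues of $FP(M,B)F$ on $\C^k$ are conditionally distributed as those of
$$
\Theta(W^*E_BW),\qquad where\quad E_B={\rm diag}(1_B(\lambda_1),\ldots,1_B(\lambda_n)).
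$$
\end{Theorem}
{\it Proof.}
Since $\Pi_{jj}=\Tr\,\Pi_{[j]}-\Tr\,\Pi_{[j-1]}$, Lemmas 3.1 and 3.2 show that, given $\lambda$, the spectra of the matrices $h(H_{[m]})$ are jointly distributed as those of the matrices $\Pi_{[m]}$ under $\Q_\lambda$. The eigenvalues of $H_{[m]}$ are the overlaps of the span of the first $m$ columns of $U$, and $\Sigma^{1/2}$ maps this span onto ${\rm span}\{\psi_1,\ldots,\psi_m\}$. Lemma 2.1 now gives the assertion for $I=[m]$.

For any other $I$, we compose the labelling rule with a permutation which moves $I$ to the front. The definition of $\Q_\lambda$ is equivariant under permutations, so the assertion follows. There are finitely many sets $I$, and hence we may take $I=\{j:\lambda_j\in B\}$. Finally, $\Pi_I$ and $W^*E_BW$ have the same non-zero eigenvalues, and $\Theta(0)=0$.
\hfill$\blacksquare$\\

The matrices $W^*E_BW$ are additive in $B$, although the projections $P(M,B)$ are not. This yields an exact sum rule.

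\begin{Corollary}
Under the assumptions of Theorem 3.1,
$$
\tau_1(n)\big(\Theta^{-1}(FP(M,B)F)\big)=\frac1k\,\E\sum_{\lambda_j\in B}\Theta^{-1}(\|F\psi_j\|^2),
$$
and this function of $B$ is a probability measure.
\end{Corollary}
{\it Proof.}
Apply Theorem 3.1 to the set $B$ and to the singletons $I=\{j\}$. Both sides are equal to $k^{-1}\E\sum_{\lambda_j\in B}\Pi_{jj}$.
\hfill$\blacksquare$\\

\section{Asymptotics for an evanescent block}

From now on, $k=k(n)\geq1$ and $k/n\to0$. We will use the following standard tools.
\begin{enumerate}
\item
Let $Z$ be an $n\times k$ matrix with independent centered complex Gaussian entries of variance $1/n$. If $A$ is a deterministic real diagonal matrix with norm bounded in $n$, then $\|Z^*AZ-n^{-1}\Tr A\|\to0$ in probability, by Bernstein's inequality and a net argument. The largest norm of a row of $Z$ and the norm of a given $k\times k$ submatrix also tend to zero in probability. A function of $Z$ which is $C$-Lipschitz for $\|\cdot\|_2$ exceeds its median by more than $s$ with probability at most $\exp(-ns^2/C^2)$. See [18, Chapters 2--5].
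\item
For probability measures $\mu,\nu$ and bounded $\phi$, the relative entropy satisfies
\begin{equation}\label{gibbs}
\log\int e^\phi\,d\nu\geq\int\phi\,d\mu-{\rm Ent}(\mu|\nu).
\end{equation}
Taking $\phi=s1_{\mathcal A}$ with $s>0$, we see that
\begin{equation}\label{ent}
\nu({\mathcal A})\leq e^{-s}\quad{\rm implies}\quad\mu({\mathcal A})\leq(\log2+{\rm Ent}(\mu|\nu))/s .
\end{equation}
The complex Gaussian law with mean $m$ and variance $v/n$ has entropy $v-1-\log v+n|m|^2$ relative to the centered one with variance $1/n$.
\item
The empirical eigenvalue measure of $G$ lies outside a given weak neighborhood of $\sigma$ with probability at most $\exp(-c_0n^2)$, for some $c_0>0$ and all large $n$ [10, Chapter 5]. For each fixed $j$, we have $\|G^j\|\leq j+2$ with probability tending to one, by the Bai--Yin bound [1, Chapter 5].
\end{enumerate}

\begin{Definition}
{\rm A tuple $\lambda\in\C^n$ is {\it $\epsilon$-regular} if its empirical measure is within Prokhorov distance $\epsilon$ of $\sigma$ and there is a set $J\subset[n]$ such that
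$$
|\lambda_j-\alpha|\leq\epsilon\;\;{\rm for}\;j\in J,\qquad|\lambda_j|\leq1+\epsilon\;\;{\rm for}\;j\notin J,
$$
where $J=\emptyset$ if $|\alpha|\leq1$ and $|J|=k$ if $|\alpha|>1$.}
\end{Definition}

The treatment of outliers in the next lemma follows Tao [17].

\begin{Lemma}
For any $v_{1,1}>0$ there is a sequence $\epsilon_n\to0$ such that the eigenvalues of $M(n)$ are $\epsilon_n$-regular with probability tending to one.
\end{Lemma}
{\it Proof.}
It is enough to consider a fixed small $\epsilon$. The law of $M$ has entropy $O(nk)=o(n^2)$ relative to that of $G$. By \eqref{ent} and (3), the empirical measure of $M$ tends to $\sigma$ in probability.

Denote the blocks of $Y$ by $S_{p,p'}$. Choose $j_0$ with $j_0+2\leq(1+\epsilon/2)^{j_0}$. Using (3) for the exponents $1$ and $j_0$, we find a constant $C$ such that, with probability tending to one, $\|Y\|\leq C$ and $\|S_{2,2}^j\|\leq C(1+\epsilon/2)^j$ for all $j$. For fixed $j$, the range of $S_{2,2}^jS_{2,1}$ has dimension at most $k$ and is independent of $S_{1,2}$. By (1), $\|S_{1,2}S_{2,2}^jS_{2,1}\|\to0$ and $\|S_{1,1}\|\to0$ in probability. Expanding the resolvent, we conclude that with probability tending to one
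$$
\|S_{1,1}+S_{1,2}(z-S_{2,2})^{-1}S_{2,1}\|<\epsilon\qquad{\rm for\;all}\;|z|\geq1+\epsilon .
$$
By the Schur complement formula, $M$ then has no eigenvalue $z$ with $|z|\geq1+\epsilon$ and $|z-\alpha|\geq\epsilon$. This settles the case $|\alpha|\leq1$.

The same region remains free of eigenvalues when $S_{1,1}$ and $S_{1,2}$ are multiplied by $s\in[0,1]$. For $s=0$, the eigenvalues are those of $S_{2,2}$ and $k$ copies of $\alpha$. If $|\alpha|>1+2\epsilon$, continuity in $s$ shows that exactly $k$ eigenvalues of $M$ lie within $\epsilon$ of $\alpha$.
\hfill$\blacksquare$\\

The normalizing constant of $\Q_\lambda$ is a nonlinear spherical integral of rank $k$. We estimate it by a Gaussian change of measure, a method used for linear spherical integrals by Guionnet and Ma\"\i da [8]. Linear integrals of rank $o(n)$ were studied by Husson and Ko [12].

\begin{Proposition}
Let $\epsilon_n\to0$, $\delta>0$, and let $B$ be a Borel set with $\rho(\partial B)=0$. There is $c_0>0$ such that
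$$
\Q_\lambda\big(\|W^*E_BW-\rho(B)\|_2>\delta\sqrt k\big)\leq e^{-c_0nk}
$$
for all large $n$ and all $\epsilon_n$-regular $\lambda$.
\end{Proposition}
{\it Proof.}
It suffices to treat an arbitrary sequence of $\epsilon_n$-regular tuples, with $c_0$ independent of that sequence. All $\lambda_j$ stay in a bounded set, on which
\begin{equation}\label{V}
\kappa q(z)x\leq V_z(x)\leq\kappa q(z)x+Cx^2 .
\end{equation}
In particular, $|{\mathcal E}_\lambda|=O(k)$ uniformly. If $|\alpha|>1$, then $V_\alpha$ is convex and direct differentiation gives
$$
V_\alpha'(x)=\kappa t^2\big(1-|\alpha|^2h^{-1}(1-x)\big),
$$
so that $V_\alpha$ attains its minimum at $w$. If $|\alpha|\leq1$, then $w=0$ and $V_\alpha(w)=0$.

Fix $\eta>0$ and let $D$ be the diagonal matrix with entries $D_j=\max(\kappa q(\lambda_j),\eta)$. Put
$$
m_\eta=w+\int\frac{d\sigma}{\max(\kappa q,\eta)} .
$$
By Proposition 2.1, $m_\eta\to1$ as $\eta\to0$. We realize the invariant random isometry as $W=Z(Z^*Z)^{-1/2}$, where $Z$ is as in (1). It is independent of $Z^*Z$. Below, $\E$ and ${\mathbb P}$ refer to $Z$, and $o(\cdot)$ refers to $n\to\infty$ with $\eta$ fixed.

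{\it Step 1: the normalizing constant.}
Let $W_0$ be an isometry of $\C^k$ onto the coordinate subspace indexed by $J$, with $W_0=0$ if $J=\emptyset$. Put
$$
Z'=D^{-1/2}Z+\sqrt w\,W_0,\qquad W'=Z'(Z'^*Z')^{-1/2}.
$$
The entropy of the law of $Z'$ relative to that of $Z$ is
$$
k\sum_j(D_j^{-1}-1+\log D_j)+nkw=k\log\det D+nk(m_\eta-1+o(1)).
$$
By (1), $\|Z'^*Z'-m_\eta\|\to0$ in probability. Hence the rows satisfy $\|W_j'\|^2=(m_\eta^{-1}+o(1))\|Z_j'\|^2$. Moreover, $\|Z_j'\|^2\to w$ for $j\in J$ and $\|Z_j'\|^2\to0$ for $j\notin J$. All these estimates hold in probability, uniformly in $j$. Since
$$
\sum_{j\notin J}D_j\|Z_j'\|^2\leq\|Z\|_2^2=k(1+o(1)),
$$
the upper bound in \eqref{V} gives
$$
k^{-1}{\mathcal E}_\lambda(W')\leq m_\eta^{-1}+V_\alpha(w/m_\eta)+o(1)
$$
in probability. The left side is bounded, so this also holds in expectation. By \eqref{gibbs},
\begin{equation}\label{lower}
\E\,e^{-n{\mathcal E}_\lambda(W)}\geq(\det D)^{-k}\exp\big(-nk(1+V_\alpha(w)+\omega(\eta)+o(1))\big),
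\end{equation}
where $\omega(\eta)=m_\eta+m_\eta^{-1}-2+V_\alpha(w/m_\eta)-V_\alpha(w)$ tends to zero with $\eta$.

{\it Step 2: sets on which $q$ is bounded below.}
Assume that $\kappa q\geq\eta_0>0$ on $B$, and take $\eta<\eta_0$. Let $n$ be large. If $j\notin J$, then $\kappa q(\lambda_j)\geq-\eta$, and so $V_{\lambda_j}(x)\geq(D_j-2\eta)x$. If $j\in J$, then $D_j=\eta$ and $V_{\lambda_j}(x)\geq V_\alpha(w)-\eta$. Summing over $j$, we get
\begin{equation}\label{energy}
{\mathcal E}_\lambda(W)\geq\Tr(W^*DW)+k(V_\alpha(w)-3\eta).
\end{equation}
For an $n\times k$ matrix $A$, let
$$
f(A)=\|(A^*E_BA)^{1/2}-\rho(B)^{1/2}\|_2 .
$$
Mirsky's inequality for singular values gives $|f(A)-f(A')|\leq\|E_B(A-A')\|_2$. Since $\|W^*E_BW-\rho(B)\|_2\leq2f(W)$, the event ${\mathcal B}$ in the statement implies $f(W)>\delta\sqrt k/2$.

Choose $s_n\to0$ such that the event ${\mathcal A}=\{\|Z^*Z-1\|\leq s_n\}$ has probability at least $1/2$. This event is independent of $W$. On ${\mathcal A}$ we have $\|Z-W\|\leq s_n$, and therefore
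$$
\Tr(W^*DW)=\Tr(Z^*(D-1)Z)+k+o(k).
$$
On ${\mathcal A}\cap{\mathcal B}$ we also have $f(Z)>\delta\sqrt k/3$ for large $n$. The weight $\exp(-n\Tr(Z^*(D-1)Z))$ turns the law of $Z$ into $(\det D)^{-k}$ times the law of $D^{-1/2}Z$. Consequently, by \eqref{energy},
\begin{align*}
\E\big(e^{-n{\mathcal E}_\lambda(W)}1_{\mathcal B}\big)
&\leq2\,\E\big(e^{-n{\mathcal E}_\lambda(W)}1_{{\mathcal A}\cap{\mathcal B}}\big)\\
&\leq(\det D)^{-k}e^{-nk(1+V_\alpha(w)-3\eta+o(1))}\,{\mathbb P}\big(f(D^{-1/2}Z)>\delta\sqrt k/3\big).
\end{align*}
The set $B$ contains no atom of $\rho$, and $\sigma(\partial B)=0$. Hence $n^{-1}\Tr(E_BD^{-1})\to\rho(B)$, and by (1) the median of $f(D^{-1/2}Z)$ is $o(\sqrt k)$. This function of $Z$ is $\eta_0^{-1/2}$-Lipschitz, so the last probability is at most $\exp(-nk\eta_0\delta^2/16)$ for large $n$. Dividing by \eqref{lower} and then letting $\eta\to0$, we obtain
$$
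\limsup_{n\to\infty}\frac1{nk}\log\Q_\lambda({\mathcal B})\leq-\frac{\eta_0\delta^2}{16}.
$$

{\it Step 3: arbitrary sets.}
Let $S=\{z:\kappa q(z)\geq\eta_0\}$. Suppose first that $|\alpha|>1$. Then $\alpha\notin\partial B$. The event ${\mathcal B}$ does not change if $B$ is replaced by its complement, so we may assume that $\alpha\notin\overline B$. If $0<\eta_0<\min_{\mathbb D}\kappa q$, then $\rho(B)=\rho(B\cap S)$ and $E_B=E_{B\cap S}$ for large $n$. Step 2 applies to $B\cap S$.

If $|\alpha|\leq1$, choose $\eta_0>0$ with $\rho(\partial S)=0$ and $\rho(S)\geq1-\delta/4$. We have
$$
0\leq W^*E_BW-W^*E_{B\cap S}W\leq1-W^*E_SW,
$$
and $\|\cdot\|_2$ is monotone on positive matrices. It follows that
$$
\|W^*E_BW-\rho(B)\|_2\leq\|W^*E_{B\cap S}W-\rho(B\cap S)\|_2+\|W^*E_SW-\rho(S)\|_2+\frac{\delta\sqrt k}{2}.
$$
Step 2, applied to $B\cap S$ and to $S$ with $\delta/4$ in place of $\delta$, gives the assertion.
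\hfill$\blacksquare$\\

The speed $nk$ in this estimate allows us to drop the assumption that the variances are of product form.

\begin{Theorem}
Let $t>0$, $v_{1,1}>0$, $\alpha\in\C$, and let $1\leq k=o(n)$. For every Borel set $B$ with $\rho(\partial B)=0$,
$$
\frac1k\,\big\|FP(M(n),B)F-\Theta(\rho(B))F\big\|_2^2\longrightarrow0
$$
in probability. In particular,
$$
\lim_{n\to\infty}\tau_1(n)(P(M(n),B))=\Theta(\rho(B)).
$$
\end{Theorem}
{\it Proof.}
Let $\mu$ be the law of $M(n)$, and let $\nu$ be the law obtained by changing $v_{1,1}$ to $t^2$. These laws differ only in $k^2$ entries, which have the same means, so ${\rm Ent}(\mu|\nu)=O(k^2)$.

Take $\epsilon_n$ from Lemma 4.1 for $\mu$, and fix $\delta>0$. Let ${\mathcal A}$ be the event that the eigenvalues are $\epsilon_n$-regular and the quantity in the first display exceeds $\delta$. Since $\Theta$ is Lipschitz, Theorem 3.1 and Proposition 4.1 give $\nu({\mathcal A})\leq e^{-c_0nk}$ for some $c_0>0$ and large $n$. By \eqref{ent}, $\mu({\mathcal A})=O(k/n)$. Together with Lemma 4.1, this proves the first assertion. The second follows from the Cauchy--Schwarz inequality and bounded convergence.
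\hfill$\blacksquare$\\

For comparison, we compute what is obtained by adding the overlaps of single eigenvectors. For $t=k=1$, the law of one such overlap is described in [6].

\begin{Corollary}
If $v_{1,1}=t^2$ and $1\leq k=o(n)$, then for every bounded continuous function $\phi$,
$$
\lim_{n\to\infty}\frac1k\,\E\sum_{j=1}^n\|F\psi_j\|^2\phi(\lambda_j)=\int\frac{t\,\phi}{q}\,d\sigma+\Theta(w)\phi(\alpha).
$$
\end{Corollary}
{\it Proof.}
By Theorem 3.1, we can replace $\|F\psi_j\|^2$ by $\Theta(\Pi_{jj})$. The resulting sum is uniformly $O(k)$. By Lemma 4.1, it is enough to find its asymptotics in $\Q_\lambda$-probability along sequences of $\epsilon_n$-regular tuples.

Taking traces in Proposition 4.1, we see that $k^{-1}\sum_j\Pi_{jj}\delta_{\lambda_j}\to\rho$ weakly. If $\rho(\partial B)=0$, we also have
$$
\sum_{\lambda_j\in B}\Pi_{jj}^2\leq\|W^*E_BW\|_2^2=k(\rho(B)^2+o(1)).
$$
Dividing a small neighborhood of ${\mathbb D}$ into finitely many such sets of arbitrarily small measure, we get $\sum_{j\notin J}\Pi_{jj}^2=o(k)$.

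If $|\alpha|>1$, the $k\times k$ matrix $\Pi_J$ has the same spectrum as $W^*E_BW$, where $B$ is a small disc around $\alpha$. Hence $\sum_{j\in J}(\Pi_{jj}-w)^2=o(k)$. Up to a total error $o(k)$, we may thus replace $\Theta(\Pi_{jj})$ by $\Theta(w)$ for $j\in J$, and by $\Theta'(0)\Pi_{jj}=t\kappa\,\Pi_{jj}$ for $j\notin J$.
\hfill$\blacksquare$\\

\begin{Remark}
{\rm Theorem 4.1 extends to positive variances with $v_{1,2}\neq v_{2,1}$. Put $t=\sqrt{v_{1,2}v_{2,1}}$ and $s^2=v_{1,2}/t$. The matrix is then obtained from the symmetric model by conjugation with $1+(s-1)F$. As in Lemma 2.1, this multiplies $y/(1-y)$ by $s^2$ for each overlap $y$, so the limit becomes
$$
\frac{\sqrt{v_{1,2}}\,\sinh(\theta\rho(B))}{\sqrt{v_{1,2}}\,\sinh(\theta\rho(B))+\sqrt{v_{2,1}}\,\sinh(\theta\rho(\C\setminus B))}.
$$
For the spiked Ginibre matrix $G\Sigma+\alpha F$, this equals $(t^{2\rho(B)}-1)/(t^2-1)$. For $t=1$, both expressions are understood as limits.}
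\end{Remark}

\section{Spectral subspaces of the limit operator}

We now turn to $\xi$, using the following notion from local spectral theory.

\begin{Definition}
{\rm Let $A$ be a bounded operator on a Hilbert space and let $K\subseteq\C$ be closed. The {\it spectral subspace} ${\mathcal X}_A(K)$ consists of the vectors $x$ for which there is a holomorphic vector-valued function $f$ on $\C\setminus K$ with $(z-A)f(z)=x$. We denote by $P(A,K)$ the orthogonal projection onto its closure.}
\end{Definition}

These are the glocal spectral subspaces of [13, Section 3.3]. For a matrix they are sums of root subspaces, for a normal operator they are ranges of spectral projections, and for the circular operator they are the subspaces studied in [5].

Spectral subspaces are not continuous under convergence of *-moments, so we need uniform resolvent bounds. As in the work of Dykema and Haagerup [5], we obtain them by cutting a triangular matrix into small diagonal blocks.

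\begin{Lemma}
Let $k=1$ and $v_{1,1}=t^2$. Let $B$ be a Borel set and let ${\mathcal V}$ be the range of $P(M,B)$. Denote by $M'$ the restriction of $M$ to ${\mathcal V}$ and by $M''$ the induced operator on $\C^n/{\mathcal V}$. For every $\delta>0$ there is a constant $C$ such that, with probability tending to one,
\begin{align*}
\|(z-M')^{-1}\|&\leq C\qquad whenever\;\;{\rm dist}(z,B)\geq\delta,\\
\|(z-M'')^{-1}\|&\leq C\qquad whenever\;\;{\rm dist}(z,\C\setminus B)\geq\delta .
\end{align*}
\end{Lemma}
{\it Proof.}
Label the eigenvalues so that those in $B$ come first, and use the notation of Section 3. Up to similarities whose condition numbers are bounded in terms of $t$, the operators $M'$ and $M''$ are $T_I$ and $T_{[n]\setminus I}$, where $I=\{j:\lambda_j\in B\}$. We work on an event of probability tending to one on which $\|T\|$ is bounded by a constant.

By \eqref{LN}, we have $T_>=N+\Gamma$, where
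$$
\Gamma=(T(1-R^{-1}))_>+\alpha L_> .
$$
Since $H$ has rank one, $\|L\|_2\leq\|R^{-1}\|\leq\max(1,t^{-1})$. Comparing entries and using \eqref{ids}, we get
$$
\|1-R^{-1}\|_2\leq\|R^*-R^{-1}\|_2=|b|\,\|L\|_2 .
$$
Thus $\|\Gamma\|_2\leq C_1$ for a constant $C_1$.

Let $\epsilon=\delta/4$. Going from left to right, collect columns of $\Gamma$ as long as the sum of their squared norms is at most $\epsilon^2$, make the next column a singleton, and repeat. This divides $[n]$ into at most $2C_1^2/\epsilon^2+1$ intervals. The corresponding diagonal blocks of $\Gamma$ have norm at most $\epsilon$, since those of the singletons vanish.

Next, divide $[n]$ into $p$ deterministic intervals of almost equal lengths. By Lemma 3.2, each corresponding diagonal block of $N$ is a conditional expectation of a full Gaussian matrix of the same size. Its expected norm is therefore $O(p^{-1/2})$. For a large fixed $p$, Gaussian concentration shows that all these blocks have norm at most $\epsilon$ with probability tending to one.

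Take the common refinement of these two partitions and $\{I,[n]\setminus I\}$. It consists of at most $m$ intervals, with $m$ independent of $n$, and the diagonal blocks of $T_>$ have norm at most $\delta/2$. If ${\rm dist}(z,B)\geq\delta$, the block diagonal part of $z-T_I$ has an inverse of norm at most $2/\delta$. The remaining part is strictly block upper triangular, of norm at most $2\|T\|$. The Neumann series terminates, and
$$
\|(z-T_I)^{-1}\|\leq\sum_{i=0}^{m-1}(2/\delta)^{i+1}(2\|T\|)^i .
$$
The argument for $T_{[n]\setminus I}$ is the same.
\hfill$\blacksquare$\\

\begin{Theorem}
Let $\xi$ be the circular free Meixner operator with parameters $t>0$ and $\alpha\in\C$, and let $\rho$ be the corresponding planar free Meixner law. For every closed set $K\subseteq\C$, the subspace ${\mathcal X}_\xi(K)$ is closed and
$$
\Psi_1(P(\xi,K))=\Theta(\rho(K)).
$$
\end{Theorem}
{\it Proof.}
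For $K=\emptyset$ the subspace is zero by Liouville's theorem, so let $K\neq\emptyset$. Choose $\delta_i\downarrow0$ such that the open sets $B_i=\{z:{\rm dist}(z,K)<\delta_i\}$ have $\rho$-null boundaries. Consider the model with $k=1$ and $v_{1,1}=t^2$, in which $F$ is the projection onto the first basis vector $e_1$.

The normalized traces of words in $G,G^*$ converge in probability to the *-moments of $c$ [10,19]. By unitary invariance, the same is true of the *-moments of $G$ in the vector $e_1$, since $e_1$ can be replaced by an independent uniform unit vector. Every *-moment of $M=\Sigma^{1/2}G\Sigma^{1/2}+\alpha F$ in $e_1$ is a polynomial in those of $G$. The same polynomial expresses the corresponding *-moment of $\xi$ in terms of those of $c$. Hence the *-moments of $M$ in $e_1$ converge in probability to those of $\xi$ in $\Omega$.

By Theorem 4.1, Lemma 5.1 and a diagonal argument, we can select a norm bounded sequence of deterministic matrices $M_n$ with the following properties:
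\begin{enumerate}
\item[(a)] the *-moments of $M_n$ in $e_1$ converge to those of $\xi$ in $\Omega$;
\item[(b)] $\|P(M_n,B_i)e_1\|^2\to\Theta(\rho(B_i))$ for every $i$;
\item[(c)] for every $i$ and every rational $\delta>0$, the bounds of Lemma 5.1 hold for $B_i$ and all large $n$.
\end{enumerate}
Let ${\bf H}$ be the Hilbert space ultraproduct of the spaces $\C^n$ along a free ultrafilter. Let ${\bf M}$, ${\bf e}$ and ${\bf P}_i$ be given by the sequences $M_n$, $e_1$ and $P(M_n,B_i)$, respectively. The ranges ${\bf V}_i$ of the projections ${\bf P}_i$ form a decreasing sequence of closed ${\bf M}$-invariant subspaces. By (c), $z-{\bf M}$ is invertible on ${\bf V}_i$ for $z\notin\overline{B_i}$, and it is invertible on ${\bf H}/{\bf V}_i$ for $z\in B_i$. We claim that
\begin{equation}\label{cap}
{\mathcal X}_{\bf M}(K)=\bigcap_i{\bf V}_i .
\end{equation}

Let $x$ belong to the intersection. The functions $(z-{\bf M}|_{{\bf V}_i})^{-1}x$ on $\C\setminus\overline{B_i}$ extend one another, because the subspaces are nested. Together they define a holomorphic solution of $(z-{\bf M})f(z)=x$ on $\C\setminus K$.

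Conversely, suppose that such a solution $f$ exists. Its image in ${\bf H}/{\bf V}_i$ agrees on $B_i\setminus K$ with the resolvent of the induced operator applied to the class of $x$. That resolvent is holomorphic on $B_i$, so the image of $f$ extends to an entire solution. This solution vanishes at infinity and is therefore zero. Thus $x\in{\bf V}_i$, which proves \eqref{cap}.

It follows that ${\mathcal X}_{\bf M}(K)$ is closed, and by (b),
$$
\|P({\bf M},K){\bf e}\|^2=\lim_{i\to\infty}\Theta(\rho(B_i))=\Theta(\rho(K)).
$$
Finally, $\xi$ and $\xi^*$ differ from $\ell_1\Sigma_\Omega^{1/2}$ and $\ell_2\Sigma_\Omega^{1/2}$, respectively, by operators which do not increase the length of tensors. By induction on the length, $\Omega$ is cyclic for the unital *-algebra generated by $\xi$. Hence (a) identifies $(\xi,\Omega)$ with the restriction of $({\bf M},{\bf e})$ to the reducing subspace generated by ${\bf e}$. Writing ${\bf M}=\xi\oplus A$, we have ${\mathcal X}_{\bf M}(K)={\mathcal X}_\xi(K)\oplus{\mathcal X}_A(K)$, and both assertions follow.
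\hfill$\blacksquare$\\

\begin{Corollary}
Let $\beta_1,\beta_2>0$. The function $K\mapsto\Psi_1(P(\xi,K))$ is additive on disjoint closed sets if and only if $\beta_1=\beta_2$.
\end{Corollary}
{\it Proof.}
If $t=1$, this function is $\rho$. If $t\neq1$, then
$$
\Theta(x)=\frac12+\frac{\tanh(\theta(x-1/2))}{2\tanh(\theta/2)}
$$
is strictly convex on $[0,1/2]$ and vanishes at zero. Additivity then fails for any two disjoint closed discs in ${\mathbb D}$ whose measures lie in $(0,1/4)$.
\hfill$\blacksquare$\\

\begin{Example}
{\rm Let us evaluate the formula of Theorem 5.1 in three cases.
\begin{enumerate}
\item
If $\alpha=0$, then $\xi$ is the circular Kesten operator of [15], and $\rho$ is rotation invariant. A closed sector of angle $2\pi x$ with vertex at zero receives the mass $\Theta(x)$. This gives $1/2$ for a half-plane and $\sqrt t/(1+\sqrt t)^2$ for a quadrant. For $r\leq1$, the disc $\{|z|\leq r\}$ has $\rho$-measure $h(r^2/(t^2-br^2))$, so by Lemma 2.1 it receives the mass
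$$
\frac{r^2}{r^2+t(1-r^2)} .
$$
\item
If $t=1$, then $\xi=c+\alpha P_\Omega$, and
$$
\Psi_1(P(\xi,K))=\int_K\frac{\sigma(dz)}{1+|\alpha|^2-2{\rm Re}(\overline\alpha z)}+w\,1_K(\alpha),
$$
where $w=1-1/\max(1,|\alpha|^2)$.
\item
If $|\alpha|>1$, Lemma 2.1 and the identity $\Theta(1-x)=1-\Theta(x)$ give
$$
\Psi_1(P(\xi,\{\alpha\}))=\Theta(w)=\frac{|\alpha|^2-1}{|\alpha|^2-1+t}.
$$
For $t=1$, this agrees with the overlap $1-|\alpha|^{-2}$ of the outlier eigenvector found in [3,6].
\end{enumerate}}
\end{Example}

\begin{thebibliography}{99}
\bibitem{1} Z. Bai, J. W. Silverstein, {\it Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.
\bibitem{2} Yu. Baryshnikov, GUEs and queues, {\it Probab. Theory Related Fields} {\bf 119} (2001), 256--274.
\bibitem{3} P. Bousseyroux, M. Potters, The eigenvalues and eigenvectors of finite-rank normal perturbations of large rotationally invariant non-Hermitian matrices, arXiv:2601.10427.
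\bibitem{4} P. Bousseyroux, M. Potters, Finite-rank multiplicative perturbations of rotationally invariant non-Hermitian random matrices, arXiv:2609.07220.
\bibitem{5} K. Dykema, U. Haagerup, DT-operators and decomposability of Voiculescu's circular operator, {\it Amer. J. Math.} {\bf 126} (2004), 121--189.
\bibitem{6} Y. V. Fyodorov, Kac--Rice inspired approach to non-Hermitian random matrices, arXiv:2506.21058.
\bibitem{7} I. M. Gelfand, M. A. Naimark, {\it Unit\"are Darstellungen der klassischen Gruppen}, Akademie-Verlag, 1957.
\bibitem{8} A. Guionnet, M. Ma\"\i da, A Fourier view on the $R$-transform and related asymptotics of spherical integrals, {\it J. Funct. Anal.} {\bf 222} (2005), 435--490.
\bibitem{9} U. Haagerup, H. Schultz, Invariant subspaces for operators in a general ${\rm II}_1$-factor, {\it Publ. Math. IH\'ES} {\bf 109} (2009), 19--111.
\bibitem{10} F. Hiai, D. Petz, {\it The Semicircle Law, Free Random Variables and Entropy}, Amer. Math. Soc., 2000.
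\bibitem{11} J. B. Hough, M. Krishnapur, Y. Peres, B. Vir\'ag, {\it Zeros of Gaussian Analytic Functions and Determinantal Point Processes}, Amer. Math. Soc., 2009.
\bibitem{12} J. Husson, J. Ko, Spherical integrals of sublinear rank, arXiv:2208.03642.
\bibitem{13} K. B. Laursen, M. M. Neumann, {\it An Introduction to Local Spectral Theory}, Oxford Univ. Press, 2000.
\bibitem{14} R. Lenczewski, Random matrix model for free Meixner laws, {\it Int. Math. Res. Not.} (2015), 3499--3524.
\bibitem{15} R. Lenczewski, Matricial circular systems and random matrices, arXiv:1311.6420.
\bibitem{16} N. Noiry, Spectral measures of spiked random matrices, arXiv:1903.11731.
\bibitem{17} T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, {\it Probab. Theory Related Fields} {\bf 155} (2013), 231--263.
\bibitem{18} R. Vershynin, {\it High-Dimensional Probability}, Cambridge Univ. Press, 2018.
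\bibitem{19} D. Voiculescu, Limit laws for random matrices and free products, {\it Invent. Math.} {\bf 104} (1991), 201--220.
\end{thebibliography}

\end{document}
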